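# Logarithmic and Polynomial Costs of Undercompleteness in POMDPs with Linear Function Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Yang and Wang (2022) learn partially observable Markov decision processes (POMDPs) under three conditions. Forward and backward state laws are mixtures of $d_s$ known distributions, laws of three consecutive observations are mixtures of $d_o$ known distributions, and emission operators have left inverses of norm at most $\gamma$. Their sample complexity scales as $d_s^2\gamma^6/\varepsilon^2$. We determine how far the dependence on $d_s$ and $\gamma$ can be improved when the horizon $H$, the number of actions $A$, the dimension $d_o$ and the observability constant $\kappa$ are fixed and exceed absolute constants.

We construct classes on which every algorithm needs $\Omega(\log\gamma/\varepsilon^2)$ episodes. For countable spaces, we show that $\mathrm{poly}(H,A,d_o)\,\kappa^2\log(2\gamma)/\varepsilon^2$ episodes suffice, up to logarithmic factors that involve neither $\gamma$ nor $d_s$. In contrast, algorithms that keep only three consecutive observations per episode, as theirs does, need $\Omega(\gamma^{p}/\varepsilon^2)$ episodes for every $p<2$, with $d_o$ depending only on $p$. The exponent $2$ is optimal for bounded $\kappa$.

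## 1 Introduction

Sample-efficient learning in a POMDP usually relies on the observation law determining the state law. There are two ways to quantify this. *Observability* asks that the emission operator shrink $\ell^1$ norms by a factor of at most $\kappa$. *Undercompleteness*, in the form used by Cai et al. (2022), asks for a linear left inverse of norm at most $\gamma$ on the whole observation space. The best constants satisfy $\kappa\le\gamma\le\kappa\sqrt{d_s}$, so the conditions are interchangeable if polynomial factors in $d_s$ are ignored.

Cai et al. use the left inverse to build a finite-memory Bellman operator, which they estimate from triples of consecutive observations. Up to logarithms, their proof gives a sample complexity of $\mathrm{poly}(H,A,d_o,1/\alpha)\,d_s^2\gamma^6/\varepsilon^2$, where $\alpha$ is a kernel parameter. Yet each triple law has only $d_o$ unknown coefficients. This suggests asking whether $d_s$ and $\gamma$ are needed at all once $\kappa$ is bounded.

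In this paper, we show that a logarithm of them is needed and is enough. We also show that no algorithm working from triples comes close to this rate.

| Data kept from an episode | Lower bound | Upper bound |
|---|---|---|
| The whole trajectory | $\log\gamma/\varepsilon^2$ | $\kappa^2\log(2\gamma)/\varepsilon^2$ |
| Three consecutive observations | $\gamma^{p}/\varepsilon^2$ for any $p<2$ | $\kappa^2\gamma^2\log^2(2\gamma)/\varepsilon^2$ |

The lower bounds hold for large $\gamma$ and small $\varepsilon$, with $H=7$, $A=2$, and constant $\kappa$ and $d_o$. In the second row, $d_o$ depends on $p$. The upper bounds hold for countable spaces and omit factors polynomial in $H$, $A$, $d_o$ and $\log(2\kappa/\varepsilon)$. Neither involves $d_s$, $\alpha$ or the size of the model class.

Both lower bounds come from one example. In it, a polynomially small change in the triple laws switches the law of four consecutive observations among polynomially many orthogonal patterns. The logarithmic upper bound comes from an unused consequence of the assumption on triples: because it holds for *every* policy, actions can move the state law in only $d_o$ directions.

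### 1.1 Related Work

Learning from observation triples goes back to spectral methods for hidden Markov models (Hsu et al., 2012). Jin et al. (2020) combined it with exploration, and Cai et al. (2022) and Wang et al. (2022) extended window-based estimation to function approximation. Likelihood methods use whole trajectories. Chen et al. (2022) obtain a bound that is linear in the rank and the log-covering number, and quadratic in a stability parameter, which they control through a left inverse. Liu et al. (2022) handle the observability condition of Golowich et al. (2022) by constructing a left inverse. These guarantees are polynomial in the latent dimension.

The closest lower bounds are those of Chen et al. (2023), who show that quadratic dependence on the inverse norm is necessary for tabular POMDPs with long enough horizons. They do not separate that norm from the observability constant. Sharan et al. (2017) show that short windows can fail to identify overcomplete hidden Markov models. In our example, triples do identify the model, but they need exponentially more data than trajectories.

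Several tools are borrowed. The difference between an $\ell^1$ embedding and a left-invertible one is classical (Bourgain, 1981). Our example uses the subspaces of Kashin (1977), and it encodes a product as an entry of a matrix inverse, in the spirit of Valiant (1979). The orthogonality argument is the one behind statistical query lower bounds (Blum et al., 1994). The upper bounds use value link functions (Cai et al., 2022; Uehara et al., 2022), barycentric spanners (Awerbuch and Kleinberg, 2008), Scheffé tests (Devroye and Lugosi, 2001), and a potential argument related to that of Liu et al. (2022).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $o_{i:j}=(o_i,\dots,o_j)$. The convex hull is $\mathrm{conh}$, the Kronecker product is $\otimes$, and $\|\cdot\|_{1\to1}$ is the operator norm between $\ell^1$ spaces.

## 2 Preliminaries

### 2.1 Reinforcement Learning for POMDPs

The state space $\mathcal S$ and observation space $\mathcal O$ are finite or countable. There are $A$ actions, and $H\ge3$. In model $\theta$,
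$$s_1\sim\mu,\qquad o_h\sim\mathcal E^\theta_h(\cdot\mid s_h),\qquad s_{h+1}\sim\mathcal T^\theta_h(\cdot\mid s_h,a_h).$$
The agent earns a known reward $r(o_h,a_h)\in[0,1]$ for each $h\in[H]$, and the episode ends with $o_{H+1}$. The learner knows a class $\Theta$ that contains the true model $\theta^*$. As in Cai et al., all models share $\mu,\mathcal T_1,\mathcal E_1,\mathcal E_2$.

A policy maps $o_{1:h}$ to $a_h$. A mixing policy is a random policy drawn before the episode. We write $J(\theta,\pi)$ for the expected total reward and $P^{\theta,\pi}$ for the law of $o_{1:H}$. A policy is $\varepsilon$-optimal if its value is within $\varepsilon$ of the maximum. Learners may return mixing policies.

A **window algorithm** chooses a policy and an index $h\in[H-1]$ before each episode, and afterwards retains only $o_{h:h+2}$. These choices may be adaptive and random, and the policy may use the entire history of the current episode. Algorithm 1 of Cai et al. is a window algorithm.

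### 2.2 Linear Function Approximations

We use the two assumptions of Cai et al.

**Assumption 2.1 (Linear Function Approximations).** There are known distributions $\psi_1,\dots,\psi_{d_s}$ on $\mathcal S$ and $\phi_1,\dots,\phi_{d_o}$ on $\mathcal O^3$ such that, for every model and mixing policy:

1. $\mu$ and every $\mathcal T_h^\theta(\cdot\mid s,a)$ with $h<H$ lie in $\mathrm{conh}(\psi)$.
2. For $h\le H$ and any forced action $a_h$, every conditional law of $s_h$ given $o_{h+1}$ lies in $\mathrm{conh}(\psi)$.
3. For $h<H$ and any forced actions $a_h,a_{h+1}$, the law of $o_{h:h+2}$ lies in $\mathrm{conh}(\phi)$.

Let $W$ be the linear span of $\psi$, and let $(\mathbb O_h^\theta b)(o)=\sum_s\mathcal E^\theta_h(o\mid s)b(s)$.

**Assumption 2.2 (Undercompleteness).** For all $h\in[H]$ and $\theta\in\Theta$, there is a linear map $Z_h^\theta:\ell^1(\mathcal O)\to\ell^1(\mathcal S)$ with $\|Z_h^\theta\|_{1\to1}\le\gamma$ and $Z_h^\theta\mathbb O_h^\theta b=b$ for all $b\in W$.

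We call the class **$\kappa$-observable** if
$$\|b\|_1\le\kappa\|\mathbb O_h^\theta b\|_1\qquad\text{for all } b\in W,\ h\in[H],\ \theta\in\Theta.$$
Assumption 2.2 implies this with $\kappa=\gamma$. Conversely, every $d$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt d$ (Kadec and Snobar, 1971). Projecting onto $\mathbb O_h^\theta W$ and then inverting shows that $\kappa$-observability implies Assumption 2.2 with
$$\gamma=\kappa\sqrt{d_s}.\tag{2.1}$$

## 3 Hard Instances and Algorithm

Sections 3.1 and 3.2 construct the example. Section 3.3 presents the algorithm that attains the logarithmic rate.

### 3.1 The Link Matrix

Fix integers $q\ge2$ and $\ell\ge1$. Put $m=2\ell q$, and let $N\ge m^4$ be a multiple of $3$. Let $\Theta\subset\mathbb Z_q^\ell$ contain one element of each set $\{\theta,-\theta\}$, so that $K=|\Theta|\ge q^\ell/2$. The functions
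$$f_\theta(x)=\cos\big(2\pi\langle x,\theta\rangle/q\big),\qquad\theta\in\Theta,$$
are orthogonal under the uniform law on $x\in\{0,\dots,q-1\}^\ell$, and $1/2\le\mathbb E f_\theta^2\le1$.

We first express $f_\theta(x)$ through a matrix that depends affinely on few parameters. Let $\omega(\theta)\in[-1,1]^{2\ell}$ list the cosines and sines of the angles $2\pi\theta_l/q$. Form a sequence $\Omega_1,\dots,\Omega_{\ell q-1}$ of $2\times2$ matrices by taking $x_l$ copies of the rotation by $2\pi\theta_l/q$ for each $l\in[\ell]$ and padding with identities.

Let $M_{x,\theta}\in\mathbb R^{m\times m}$ have identity blocks on the diagonal, the blocks $-\Omega_i$ on the superdiagonal, and zeros elsewhere. Its inverse is block upper triangular, with $(i,j)$ block $\Omega_i\cdots\Omega_{j-1}$. Writing $e$ and $e'$ for the first and $(m-1)$-th coordinate vectors, we obtain
$$\max_{i,j}\big|[M_{x,\theta}^{-1}]_{ij}\big|\le1,\qquad e^\top M_{x,\theta}^{-1}e'=f_\theta(x).\tag{3.1}$$

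Next we use Kashin's theorem (Kashin, 1977; Szarek, 1978). It gives an absolute constant $C_0$ such that, with probability greater than $1/2$, all vectors in a uniformly random $2N/3$-dimensional subspace of $\mathbb R^N$ satisfy $\sqrt N\|y\|_2\le C_0\|y\|_1$. By a union bound, there are orthogonal projections $\Pi_0,\Pi_1,\Pi_2$ of rank $N/3$, with mutually orthogonal ranges, such that
$$\sqrt N\|y\|_2\le C_0\|y\|_1\qquad\text{for all }y\in\ker\Pi_1\cup\ker\Pi_2.\tag{3.2}$$

The **link matrix** is
$$G_{x,\theta}=\begin{pmatrix}M_{x,\theta}\otimes I_N&e'\otimes\Pi_2&e'\otimes\Pi_0\\ e^\top\otimes\Pi_1&0&0\\ e^\top\otimes\Pi_0&0&f_\theta(x)\Pi_0\end{pmatrix}.$$
Denote its three groups of row and column indices by $\mathcal I_1,\mathcal I_2,\mathcal I_3$. Only two blocks depend on $\theta$: the sparse upper left block and the dense lower right block. The POMDP will hide the dense one from every triple. The next lemma allows this without losing observability.

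**Lemma 3.1.** Let $y=(y_1,y_2,y_3)$ lie in the column space of $G_{x,\theta}$. Then
$$\|y_3\|_1\le C_0(\|y_1\|_1+\|y_2\|_1).$$
Moreover, $y_3=\Lambda y_1$ for a matrix $\Lambda$, independent of $y$, with $\|\Lambda\|_{1\to1}\le\sqrt N$. Both statements also hold for $G_{x,\theta}^\top$.

### 3.2 The Hard POMDPs

Put $\lambda=m^2/\sqrt N\le1$. Define a weight matrix $w$ by taking entrywise absolute values in $G_{x,\theta}$ and making two replacements. The upper left block becomes $\lambda^{-1}\mathbf 1\mathbf 1^\top\otimes I_N$, and the lower right block becomes the entrywise absolute value of $\Pi_0$. Then $w$ does not depend on $(x,\theta)$, and $|G_{x,\theta}|\le w$ entrywise. Let $\bar w$ be the sum of the entries of $w$.

Fix $\eta\in(0,1/2]$. We define a law $\nu_\theta$ for a pair of labels $(\xi,\zeta)$. With probability $1/2$, both labels equal a symbol $\circ$. Otherwise, for signs $u,v\in\{\pm1\}$,
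$$\nu_\theta\big(\xi=(x,i,u),\ \zeta=(x,j,v)\big)=\frac{w_{ij}+\eta\,uv\,[G_{x,\theta}]_{ij}}{8q^\ell\,\bar w}.\tag{3.3}$$
Neither marginal depends on $\theta$.

For a key $\sigma\in\{\pm1\}$, define
$$\mathrm{show}(\sigma,\circ)=\sigma,\qquad \mathrm{show}\big(\sigma,(x,i,u)\big)=\begin{cases}(x,i,u),&i\notin\mathcal I_3,\\ (x,i,u\sigma),&i\in\mathcal I_3.\end{cases}$$
Let $\sigma,\sigma'$ be uniform signs, independent of each other and of $(\xi,\zeta)\sim\nu_\theta$. The actions are $\pm1$, the horizon is $H=7$, and model $\theta$ runs as follows.

| Step | State | Observation |
|---|---|---|
| 1, 8 | start | the state |
| 2 | $\sigma$ | the state |
| 3 | $(\theta,\sigma,\xi)$ | $\mathrm{show}(\sigma,\xi)$ |
| 4 | $(\theta,\sigma',\zeta)$ | $\mathrm{show}(\sigma',\zeta)$ |
| 5, 6 | $\sigma'$ | $\sigma'$ or $\bot$, each with probability $1/2$ |
| 7 | win if $a_6=\sigma'$, otherwise lose | the state |

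Observing win gives reward $1$, and all other rewards are $0$. All observations, and all states other than start, are tagged by their step.

To complete the kernels, call the states in one row of the table, for one step and one $\theta$, a *layer*. At step $h$ of model $\theta$, a state outside the corresponding layer emits a separate symbol that names it. A state that is unreachable at that step moves to start.

**Lemma 3.2.** This class is $(C_0+4)$-observable. It satisfies Assumptions 2.1 and 2.2 with
$$d_o\le8\ell+28,\qquad d_s\le8q^{2\ell}mN,\qquad\gamma=2\sqrt N.$$
The distributions $\phi_i$ can be chosen with disjoint supports.

Disjoint supports also give the kernel condition of Cai et al. (their Assumption 4.1) with constant $\alpha$. One can use the average of the identity kernel and the indicator that two triples lie in the same support.

### 3.3 Optimistic Elimination

We return to a general class. A *$\beta$-cover* is a set $\Theta_0\subset\Theta$ such that every $\rho\in\Theta$ has some $\theta\in\Theta_0$ with $\sup_\pi\|P^{\theta,\pi}-P^{\rho,\pi}\|_1\le\beta$. Lemma 4.7 below provides a finite one.

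Fix a default action, called $1$. Let $\pi[t]$ follow $\pi$ for the first $t$ actions and then play $1$. For $0\le t<h<H$, the *probe* $\pi[t,h,a]$ is $\pi[t]$ with its $h$-th action replaced by $a$.

**Algorithm 1 (Optimistic Elimination).** Given $\varepsilon$ and $\delta$, set
$$\beta=\frac{\varepsilon}{300\kappa H^3Ad_o},\qquad k_0=\lceil Hd_o\log_2(2/\beta)\rceil.$$
Take a smallest $\beta$-cover $\Theta_0$, and set $n=\lceil\beta^{-2}\log(4k_0H^2A|\Theta_0|^2/\delta)\rceil$. Initially, all models in $\Theta_0$ survive. For $k=0,\dots,k_0$:

1. Choose a surviving model $\theta_k$ and a policy $\pi_k$ that maximize $J(\theta_k,\pi_k)$.
2. Run $\pi_k$ for $n$ episodes and record its average total reward.
3. Run each probe $\pi'$ of $\pi_k$ for $n$ episodes, obtaining an empirical law $\widehat P$ of $o_{1:H}$. Eliminate $\theta$ if, for some $\theta'\in\Theta_0$, the set $B=\{P^{\theta,\pi'}>P^{\theta',\pi'}\}$ satisfies $|P^{\theta,\pi'}(B)-\widehat P(B)|>2\beta$.

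Return the policy $\pi_k$ with the largest recorded average.

## 4 Theoretical Results

### 4.1 Sample Complexity

Say that an algorithm *learns* a class if, for every model in the class, it returns an $\varepsilon$-optimal policy with probability at least $3/4$. Below, $c,C>0$ and $\kappa_0=C_0+4$ are absolute constants.

**Theorem 4.1 (Lower Bound).** Let $\ell\ge1$ be an integer, $\gamma\ge C\ell^4$ and $0<\varepsilon\le c$. There is a finite $\kappa_0$-observable class satisfying Assumptions 2.1 and 2.2, with
$$H=7,\qquad A=2,\qquad d_o\le8\ell+28,\qquad d_s\le\gamma^{\ell+3},$$
such that every algorithm that learns it needs at least $c\,\ell\log\gamma/\varepsilon^2$ episodes.

Thus no sample complexity bound can depend on $H,A,d_o,\kappa,\alpha$ and $\varepsilon$ alone.

**Theorem 4.2 (Upper Bound).** Let a $\kappa$-observable class on countable spaces satisfy Assumptions 2.1 and 2.2. Let $\varepsilon,\delta\in(0,1)$ and $\iota=\log(2HAd_o\kappa/(\varepsilon\delta))$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy. It uses at most
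$$C\,H^{10}A^5d_o^5\cdot\frac{\kappa^2\,\iota\,(\iota+\log\gamma)}{\varepsilon^2}$$
episodes.

For fixed $H,A,d_o,\kappa$, the two theorems match up to powers of $\log(1/\varepsilon)$. They also settle the dependence on $d_s$ when only $\kappa$-observability is assumed. By (2.1), the upper bound holds with $\log d_s$ in place of $\log\gamma$. Theorem 4.1 with $\ell=1$ shows that this logarithm is necessary.

**Theorem 4.3 (Window Algorithms).**

1. For every integer $\ell\ge5$, there are $c_\ell,C_\ell>0$ such that the following holds for $\gamma\ge C_\ell$ and $0<\varepsilon\le c$. There is a finite $\kappa_0$-observable class satisfying Assumptions 2.1 and 2.2, with $H=7$, $A=2$, $d_o\le8\ell+28$ and $d_s\le\gamma^8$, such that every window algorithm that learns it needs at least $c_\ell\,\gamma^{2-8/\ell}/\varepsilon^2$ episodes.
2. In the setting of Theorem 4.2, some window algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after $\mathrm{poly}(H,A,d_o)\,\kappa^2\gamma^2(\iota+\log\gamma)^2/\varepsilon^2$ episodes.

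For fixed $\ell$ and $\varepsilon$, the class in part 1 can be learned from $O(\log\gamma)$ trajectories but requires polynomially many triples. No change to the kernel, estimator or confidence sets of Cai et al. can close this gap.

These results have limits. The hard classes have $d_s$ much larger than $d_o$, and they say nothing about windows longer than three. We do not optimize the powers of $H,A,d_o$, prove that the *product* $\kappa^2\log\gamma$ is necessary, or claim computational efficiency.

### 4.2 Proof Sketch

We state the main lemmas here and give complete proofs in the appendices. The first two concern the class of Section 3.2.

**Lemma 4.4 (Separation).** If $\eta=1152C_0\varepsilon\le1/2$, then every mixing policy is $\varepsilon$-optimal for at most $16$ models.

Define a reference law $\nu_{\rm ref}$ by (3.3), after setting $\omega(\theta)$ to zero in the upper left block of $G_{x,\theta}$ and $f_\theta(x)$ to zero in the lower right block. Observations are generated from the labels as before.

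**Lemma 4.5 (Information).** Fix a policy. The law of the observed episode satisfies $\mathrm{KL}(P_\theta\|P_{\rm ref})\le\eta^2$. For each $h\in[6]$, the law of $o_{h:h+2}$ satisfies
$$\frac1K\sum_{\theta\in\Theta}\mathrm{KL}(P_{\rm ref}\|P_\theta)\le\eta^2\Big(2\lambda^2+\frac{36}K\Big).$$

The upper bounds need some notation. Define the update operator and the two-step observation operator by
$$U_h^\theta(o,a)b=\sum_sb(s)\,\mathcal E_h^\theta(o\mid s)\,\mathcal T_h^\theta(\cdot\mid s,a),\qquad(\Phi^\theta_{h,a}b)(o,o')=\big(\mathbb O^\theta_{h+1}U_h^\theta(o,a)b\big)(o').$$
For $h<H$, the operator $U_h^\theta(o,a)$ takes values in $W$. For $\tau\in\mathcal O^{h-1}$, let $b_h^{\theta,\pi}(\tau)\in W$ be the vector $\Pr_{\theta,\pi}(s_h=\cdot\,,\,o_{1:h-1}=\tau)$.

Given models $\rho,\theta$ and $2\le h<H$, define
$$R_h(b)=\min_{\tilde b\in W}\sum_a\big\|\Phi_{h,a}^\rho b-\Phi_{h,a}^\theta\tilde b\big\|_1.$$
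This is a seminorm with $R_h(b)\le A\|b\|_1$. It measures how well $\theta$ can reproduce two observations generated by $\rho$.

Let $p_h^{\rho,\pi}=(p_{a,a'})_{a,a'}$ collect the laws of $o_{h-1:h+1}$ with $(a_{h-1},a_h)$ forced to $(a,a')$. On such collections, define
$$L_h^\theta(p)=\sum_{a,o}\min_{\tilde b\in W}\sum_{a'}\big\|p_{a,a'}(o,\cdot,\cdot)-\Phi^\theta_{h,a'}\tilde b\big\|_1.$$
This seminorm is at most $\sum_{a,a'}\|p_{a,a'}\|_1$, and it vanishes on every $p_h^{\theta,\pi}$.

**Lemma 4.6 (Decomposition).** In the setting of Theorem 4.2, for all $\rho,\theta\in\Theta$ and every policy $\pi$,
$$\|P^{\theta,\pi}-P^{\rho,\pi}\|_1\le2\kappa\sum_{h=2}^{H-1}\sum_\tau R_h\big(b_h^{\rho,\pi}(\tau)\big)\le2\kappa\gamma\sum_{h=2}^{H-1}L_h^\theta\big(p_h^{\rho,\pi}\big).$$

Algorithm 1 uses the first inequality for learning. It uses the second only to count models, which is why $\gamma$ enters through a logarithm.

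**Lemma 4.7 (Covering).** In the same setting, for each model and $h<H$, the laws of $s_h$ under all policies span a space $\mathcal M_h$ of dimension at most $d_o$. For every $\beta>0$, there is a $\beta$-cover with
$$\log|\Theta_0|\le HA^2d_o^2\log\big(1+4\kappa\gamma HA^2d_o^2/\beta\big).$$

**Lemma 4.8 (Doubling).** Let $\mathcal C_1\subset\mathcal C_2\subset\cdots$ be subsets of a normed space of dimension at most $d_o$. Suppose each contains the centered ball of radius $\beta\le1$ and lies in the centered ball of radius $2$. For all but at most $d_o\log_2(2/\beta)$ indices $k$, the set $\mathcal C_k$ contains a basis in which every element of $\mathcal C_{k+1}$ has coordinates in $[-4,4]$.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Write $y=G_{x,\theta}z$ and $M=M_{x,\theta}$. By (3.1),
$$\bar y:=(e^\top M^{-1}\otimes I_N)y_1=(e^\top\otimes I_N)z_1+f_\theta(x)(\Pi_2z_2+\Pi_0z_3),$$
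and $\|\bar y\|_1\le\|y_1\|_1$. Since the projections have orthogonal ranges, $\Pi_1\bar y=y_2$ and $\Pi_0\bar y=y_3$. Hence $\bar y-y_2\in\ker\Pi_1$ and $y_3=\Pi_0(\bar y-y_2)$. By (3.2),
$$\|y_3\|_1\le\sqrt N\|\bar y-y_2\|_2\le C_0\|\bar y-y_2\|_1\le C_0(\|y_1\|_1+\|y_2\|_1).$$

Take $\Lambda=e^\top M^{-1}\otimes\Pi_0$. Each column has Euclidean norm at most $1$, so its $\ell^1$ norm is at most $\sqrt N$. Finally, $G_{x,\theta}^\top$ has the same form as $G_{x,\theta}$, with $M$ transposed and the pairs $(e,e')$ and $(\Pi_1,\Pi_2)$ swapped. $\square$

### A.2 Proof of Lemma 3.2

**State basis.** Let $\psi$ contain the point masses at the nine states outside steps 3 and 4. For each $\theta$ and $h\in\{3,4\}$, add the conditional laws of $s_h$ given $s_{h-1}$ and given $o_{h+1}$. These do not depend on the actions, so conditions 1 and 2 of Assumption 2.1 hold. A label takes at most $1+2q^\ell(m+2)N$ values. Therefore
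$$d_s\le9+K\big(8+4q^\ell(m+2)N\big)\le8q^{2\ell}mN.$$

**Observability and the left inverse.** Each $\psi_i$ is supported on one layer. Outside its own layer, $\mathcal E_h^\theta$ reveals the state through separate symbols. It therefore suffices to treat its own layer. At steps other than 3 and 4, the emission is the identity or an erasure channel, and it has a left inverse of norm at most $2$.

At step 3, let $p$ be the law of $\xi$. Consider the linear space of functions
$$b(\sigma,\xi)=\tfrac12\big[c_1\sigma p(\xi)+g(\xi)+y(\xi)\big],\tag{A.1}$$
where $c_1\in\mathbb R$, the function $g$ does not depend on the sign $u$, and
$$y(\circ)=0,\qquad y(x,i,u)=u\,y_x(i)/2$$
with $y_x$ in the column space of $G_{x,\theta}$. The laws of $s_3$ given $s_2$ have this form with $y=0$. By (3.3), its laws given $\zeta$, and hence given $o_4$, have this form with $c_1=0$. Also,
$$\|b\|_1\le|c_1|+\|g\|_1+\sum_x\|y_x\|_1.\tag{A.2}$$

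The image $F=\mathbb O_3^\theta b$ is
$$F(\sigma)=\frac{c_1\sigma}4+\frac{g(\circ)}2,\qquad F(x,i,u)=g(x,i,u)+\mathbf 1\{i\notin\mathcal I_3\}\frac{u\,y_x(i)}2.$$
Sums and differences over the sign recover $c_1$, $g$ and the first two blocks of every $y_x$ linearly from $F$. For any $F$, these three recovered objects have $\ell^1$ norms at most $2\|F\|_1$, $\|F\|_1$ and $\|F\|_1$, respectively.

Lemma 3.1 and (A.2) now give $\|b\|_1\le(4+C_0)\|F\|_1$. Filling in the third block of each $y_x$ with $\Lambda$ and applying (A.1) defines a linear left inverse of norm at most $4+\sqrt N\le2\sqrt N$. Step 4 is identical, with $G_{x,\theta}^\top$ and with the forward and backward laws exchanged.

**Observation basis.** By the definition of $\nu_{\rm ref}$,
$$\nu_\theta/\nu_{\rm ref}=1+\eta(D_\theta+D'_\theta),\qquad D'_\theta=\mathbf 1\{i,j\in\mathcal I_3\}\,uv\,\mathrm{sign}([\Pi_0]_{ij})\,f_\theta(x).\tag{A.3}$$
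Here $D_\theta$ is supported on $\{i,j\in\mathcal I_1\}$. At each point it is either zero for all $\theta$, or equal to $\pm\lambda\omega_l(\theta)$. Which case holds, along with the sign and the index $l\in[2\ell]$, is determined by $(o_3,o_4)$.

Under $\nu_{\rm ref}$, on the event $\{i,j\in\mathcal I_3\}$, the signs $u,v$ are independent and uniform. On this event, the window $o_{2:4}$ is independent of $v$, which is masked by $\sigma'$. The window $o_{3:5}$ is independent of $u$, which is masked by $\sigma$. Thus
$$\mathbb E_{\rm ref}[D'_\theta\mid o_{2:4}]=\mathbb E_{\rm ref}[D'_\theta\mid o_{3:5}]=0.\tag{A.4}$$

Each of these two windows therefore has likelihood ratio $1+\eta D_\theta$. This ratio is constant on each of at most $4\ell+1$ cells that do not depend on $\theta$. So the law of the window is a mixture of the reference law conditioned on these cells, and we put those conditional laws in $\phi$.

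The laws of $o_{1:3}$ and $o_{4:6}$ depend on neither $\theta$ nor the policy, and we add both. The windows $o_{5:7}$ and $o_{6:8}$ take at most $18$ and $6$ values, and we add the corresponding point masses. All supports are disjoint, and $d_o\le2(4\ell+1)+2+24=8\ell+28$. $\square$

## B Proofs for Section 4.2

### B.1 Proof of Lemma 4.4

Let $\chi_\theta=\mathbb E_\theta[\sigma'\mid o_{1:6}]$. Only $a_6$ affects the process, so the suboptimality of $\pi$ equals
$$\tfrac12\mathbb E_{\theta,\pi}\big[|\chi_\theta|-a_6\chi_\theta\big].$$
The integrand is nonnegative. We restrict it to the observable event $B=\{i,j\in\mathcal I_3,\ o_5=o_6=\bot\}$.

Each of the six nonzero blocks of $w$ has sum at most $N^{3/2}$. The columns $\Pi_0e_j$ of $\Pi_0$ lie in $\ker\Pi_1$ and have Euclidean norm at most $1$. By (3.2),
$$\sum_{i,j}|[\Pi_0]_{ij}|\ge\frac{\sqrt N}{C_0}\sum_j\|\Pi_0e_j\|_2^2=\frac{N^{3/2}}{3C_0}.$$
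Hence $\Pr(B)\ge\frac12\cdot\frac1{18C_0}\cdot\frac14=\frac1{144C_0}$.

On $B$, the observations reveal exactly $\sigma,x,i,j,u$ and $v'=v\sigma'$. Their law does not depend on $\theta$, and $x$ is uniform. By (3.3),
$$\chi_\theta=\eta\,uv'\,\mathrm{sign}([\Pi_0]_{ij})\,f_\theta(x)\qquad\text{on }B.$$
The function $g_\pi(x)=\mathbb E[a_6uv'\,\mathrm{sign}([\Pi_0]_{ij})\mid B,x]$ takes values in $[-1,1]$ and does not depend on $\theta$. Since $\mathbb E|f_\theta|\ge1/2$, the suboptimality is at least
$$\frac{\eta}{288C_0}\Big(\frac12-\mathbb E[f_\theta g_\pi]\Big)=4\varepsilon\Big(\frac12-\mathbb E[f_\theta g_\pi]\Big).$$
Thus $\varepsilon$-optimality forces $\mathbb E[f_\theta g_\pi]\ge1/4$. Bessel's inequality gives $\sum_\theta(\mathbb E[f_\theta g_\pi])^2\le1$, so this holds for at most $16$ models. $\square$

### B.2 Proof of Lemma 4.5

Given $(\xi,\zeta)$, the observed episode has the same law in every model and under the reference law. By (A.3), any statistic $Y$ of the episode has likelihood ratio $1+z_\theta$, where
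$$z_\theta=\eta\,\mathbb E_{\rm ref}[D_\theta+D'_\theta\mid Y].$$
The two terms have disjoint supports, so $|z_\theta|\le\eta\le1/2$. Also $\mathbb E_{\rm ref}z_\theta=0$. For $|z|\le1/2$,
$$(1+z)\log(1+z)\le z+z^2,\qquad-\log(1+z)\le-z+z^2.$$
So the divergences in both directions are at most $\mathbb E_{\rm ref}z_\theta^2\le\eta^2$.

For the windows $o_{1:3}$ and $o_{4:6}$, we have $z_\theta=0$. For $o_{2:4}$ and $o_{3:5}$, equation (A.4) gives $|z_\theta|\le\eta\lambda$.

Each remaining window takes at most $18$ values. Conditioning on it is therefore an orthogonal projection of rank at most $18$ in $L^2(P_{\rm ref})$. The functions $D'_\theta$ are orthogonal and have norm at most $1$. Applying Bessel's inequality to an orthonormal basis of the range gives
$$\sum_\theta\mathbb E_{\rm ref}\big(\mathbb E_{\rm ref}[D'_\theta\mid Y]\big)^2\le18.$$
Combining this with $|D_\theta|\le\lambda$ and $(a+b)^2\le2a^2+2b^2$ proves the claim. $\square$

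### B.3 Proof of Lemma 4.6

**First inequality.** Fix $F:\mathcal O^H\to[-1,1]$. Let $Q_h(\tau,s)$ be the expectation of $F$ when the past observations are $\tau$ and the process continues from $s_h=s$ under $(\theta,\pi)$.

By observability, the functional $\mathbb O_h^\theta b\mapsto\langle Q_h(\tau,\cdot),b\rangle$ is well defined on $\mathbb O_h^\theta W$ and has norm at most $\kappa$. The Hahn–Banach theorem gives a function $V_h(\tau,\cdot)$, bounded by $\kappa$, with
$$\langle V_h(\tau,\cdot),\mathbb O_h^\theta b\rangle=\langle Q_h(\tau,\cdot),b\rangle\qquad\text{for all }b\in W.\tag{B.1}$$
For $h=H$, we take $V_H=F$.

For a collection $p=(p_a)_a$ of summable functions on $\mathcal O^2$, set
$$\Psi_\tau(p)=\sum_{o,o'}\big[V_h(\tau,o)-V_{h+1}(\tau,o,o')\big]\,p_{\pi(\tau,o)}(o,o').$$
Then $|\Psi_\tau(p)|\le2\kappa\sum_a\|p_a\|_1$.

Suppose $p_a=\Phi^\theta_{h,a}\tilde b$ with $\tilde b\in W$. By (B.1), the part involving $V_h$ equals $\langle Q_h(\tau,\cdot),\tilde b\rangle$. The part involving $V_{h+1}$ equals
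$$\sum_o\big\langle Q_{h+1}((\tau,o),\cdot),\,U_h^\theta(o,\pi(\tau,o))\tilde b\big\rangle,$$
which is the same number. So $\Psi_\tau$ vanishes on such collections, and
$$\big|\Psi_\tau\big((\Phi^\rho_{h,a}b)_a\big)\big|\le2\kappa R_h(b).$$

Taking $b=b_h^{\rho,\pi}(\tau)$ and summing over $\tau$ gives
$$\big|\mathbb E_{\rho,\pi}[V_h-V_{h+1}]\big|\le2\kappa\sum_\tau R_h\big(b_h^{\rho,\pi}(\tau)\big).$$
The law of $o_{1:2}$ is common to all models, so $\mathbb E_{\rho,\pi}V_2=\mathbb E_{\theta,\pi}V_2=\mathbb E_{\theta,\pi}F$. Telescoping over $h$ and maximizing over $F$ proves the first inequality.

**Second inequality.** This adapts the backward inversion in Lemma 4.4 of Cai et al. All kernels below are those of $\rho$. Define the following vectors in $W$:
$$X_a(s)=\Pr_{\rho,\pi}(s_{h-1}=s)\,\mathcal T_{h-1}(\cdot\mid s,a),\qquad Y_a(o)=\sum_s\mathcal E_{h-1}(o\mid s)X_a(s).$$
The triangle inequality and the definition of $L_h^\theta$ give
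$$\sum_\tau R_h\big(b_h^{\rho,\pi}(\tau)\big)\le\sum_{a,s}R_h(X_a(s)),\qquad L_h^\theta(p_h^{\rho,\pi})=\sum_{a,o}R_h(Y_a(o)).$$

Let $z(s,o)$ be the matrix of $Z_{h-1}^\rho$. For each $o'$, the function $s\mapsto(\mathbb O_hX_a(s))(o')$ lies in $W$, by condition 2 of Assumption 2.1. Hence the identity
$$X_a(s)=\sum_oz(s,o)Y_a(o)$$
holds after applying $\mathbb O_h$. Both sides lie in $W$, where $\mathbb O_h$ is injective, so the identity itself holds. Since $\sum_s|z(s,o)|\le\gamma$, we obtain $\sum_sR_h(X_a(s))\le\gamma\sum_oR_h(Y_a(o))$. $\square$

### B.4 Proof of Lemma 4.7

The space $\mathcal M_h$ lies in $W$. The emission operator maps it injectively into the span of the first marginals of the $\phi_i$. Thus $\dim\mathcal M_h\le d_o$.

For each model $\rho$ and $2\le h<H$, choose policies whose laws of $s_{h-1}$ form a basis of $\mathcal M_{h-1}$, with absolute determinant at least half the supremum over all such choices. By Cramer's rule, the law of $s_{h-1}$ under any policy has coordinates in $[-2,2]$. Repeat policies if necessary to obtain a list $\pi_1,\dots,\pi_{d_o}$.

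Write each triple law in each $p_h^{\rho,\pi_i}$ as a convex combination of $\phi$. Round the coefficients down to multiples of $\beta'=\beta/(4\kappa\gamma HA^2d_o^2)$, and call the resulting array the *signature* of $\rho$. The policies themselves are not recorded. There are at most $(1+1/\beta')^{HA^2d_o^2}$ signatures.

Suppose $\rho$ and $\theta$ have the same signature. The seminorm $L_h^\theta$ vanishes on the triple laws of $\theta$ under any policy, so $L_h^\theta(p_h^{\rho,\pi_i})\le A^2d_o\beta'$. The collection $p_h^{\rho,\pi}$ is linear in the law of $s_{h-1}$. Therefore $L_h^\theta(p_h^{\rho,\pi})\le2A^2d_o^2\beta'$ for every $\pi$, and Lemma 4.6 gives $\|P^{\theta,\pi}-P^{\rho,\pi}\|_1\le\beta$. One model per signature forms the required cover. $\square$

### B.5 Proof of Lemma 4.8

Let $v_k$ be the supremum of the absolute determinants of bases drawn from $\mathcal C_k$. This sequence is positive and nondecreasing, and $v_k/v_1\le(2/\beta)^{d_o}$. Hence $v_{k+1}>2v_k$ for at most $d_o\log_2(2/\beta)$ indices.

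At any other index, take a basis in $\mathcal C_k$ with absolute determinant at least $v_k/2$. By Cramer's rule, the coordinates of any element of $\mathcal C_{k+1}$ are at most $v_{k+1}/(v_k/2)\le4$ in absolute value. $\square$

## C Proofs of the Theorems

### C.1 Proof of Theorem 4.1

Use the class of Section 3.2 with
$$q=\big\lfloor\sqrt{\gamma/14}\,/\ell\big\rfloor,\qquad N=3m^4,\qquad\eta=1152C_0\varepsilon.$$
For large $C$ and small $c$, we have $q\ge\gamma^{1/4}$ and $\eta\le1/2$. Also $2\sqrt N\le\gamma$ and $8q^{2\ell}mN\le\gamma^{\ell+3}$. Lemma 3.2 gives the stated parameters.

Suppose an algorithm learns the class in $n$ episodes, and draw $\theta$ uniformly. Compare two joint laws of $\theta$ and the algorithm's transcript. In the first, the data come from model $\theta$. In the second, they come from the reference law. By the chain rule and Lemma 4.5, the divergence of the first from the second is at most $n\eta^2$.

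The event that the output is $\varepsilon$-optimal for $\theta$ has probability at least $3/4$ under the first law. By Lemma 4.4, it has probability at most $16/K$ under the second. Data processing gives
$$n\eta^2\ge\tfrac34\log(K/16)-\log2\ge\tfrac\ell8\log\gamma.$$
The last step uses $K\ge\gamma^{\ell/4}/2$ and that $C$ is large. $\square$

### C.2 Proof of Theorem 4.2

**Step 1: The tests.** The policies of each round are fixed before its data are collected. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every tested frequency is within $\beta$ of its mean and every recorded reward average is within $H\beta$ of its mean. We work on this event.

Let $\theta^\circ\in\Theta_0$ cover $\theta^*$. This model is never eliminated. If $\theta$ survives the test for a probe $\pi'$, the choice $\theta'=\theta^\circ$ gives $\frac12\|P^{\theta,\pi'}-P^{\theta^\circ,\pi'}\|_1\le4\beta$. Hence
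$$\|P^{\theta,\pi'}-P^{\theta^*,\pi'}\|_1\le9\beta.\tag{C.1}$$

**Step 2: Actions move the state law in few directions.** From now on, $\rho=\theta^*$, and we omit this superscript. For $1\le t\le H-2$, $\tau\in\mathcal O^t$ and $B\subset\mathcal O^t$, put
$$\Delta_t^\pi(\tau)=b_{t+1}^{\pi[t]}(\tau)-b_{t+1}^{\pi[t-1]}(\tau),\qquad\Delta_t^\pi(B)=\sum_{\tau\in B}\Delta_t^\pi(\tau).$$
Consider the policy that follows $\pi[t]$ when $o_{1:t}\in B$ and follows $\pi[t-1]$ otherwise. The vector $\Delta_t^\pi(B)$ is the law of $s_{t+1}$ under this policy minus its law under $\pi[t-1]$. It therefore lies in $\mathcal M_{t+1}$ and has norm at most $2$.

Let $\mathcal C_k^t$ consist of the ball of radius $\beta$ in $\mathcal M_{t+1}$ and all vectors $\Delta_t^{\pi_j}(B)$ with $j<k$. By Lemmas 4.7 and 4.8, some $k\in[k_0]$ satisfies the conclusion of Lemma 4.8 for every $t$. Fix this $k$, and define $R_h$ with $\theta=\theta_k$.

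**Step 3: Errors on earlier probes.** For $1\le t<h<H$, define the seminorm
$$R_{t,h}(v)=\sum_{o_{t+1:h-1}}R_h\big(U_{h-1}(o_{h-1},1)\cdots U_{t+1}(o_{t+1},1)v\big),$$
with $R_{h-1,h}=R_h$. It satisfies $R_{t,h}(v)\le A\|v\|_1$. Both $\pi[t]$ and $\pi[t-1]$ play the default action after step $t$, so
$$\sum_{\tau\in\mathcal O^t}R_{t,h}\big(\Delta_t^\pi(\tau)\big)=\sum_{\tau\in\mathcal O^{h-1}}R_h\big(b_h^{\pi[t]}(\tau)-b_h^{\pi[t-1]}(\tau)\big).\tag{C.2}$$

Let $j<k$ and $0\le t<h$. In the definition of $R_h$, take $\tilde b=b_h^{\theta_k,\pi_j[t]}(\tau)$. Applying (C.1) to the $A$ probes $\pi_j[t,h,a]$ gives
$$\sum_\tau R_h\big(b_h^{\pi_j[t]}(\tau)\big)\le9A\beta.\tag{C.3}$$
By (C.2) and (C.3), $R_{t,h}\le18A\beta$ on $\mathcal C_k^t$.

**Step 4: Error on the current policy.** For each $t$, take the basis in $\mathcal C_k^t$ given by Lemma 4.8, with coordinate functionals $c_i$. For every $B$, we have $|c_i(\Delta_t^{\pi_k}(B))|\le4$. Splitting the histories by the sign of $c_i(\Delta_t^{\pi_k}(\tau))$ gives $\sum_\tau|c_i(\Delta_t^{\pi_k}(\tau))|\le8$. Therefore
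$$\sum_\tau R_{t,h}\big(\Delta_t^{\pi_k}(\tau)\big)\le144Ad_o\beta.$$

Now telescope from $b_h^{\pi_k[0]}$ to $b_h^{\pi_k[h-1]}=b_h^{\pi_k}$. The initial term is bounded by (C.3), because $\pi_k[0]=\pi_0[0]$. The increments are bounded through (C.2). We obtain
$$\sum_\tau R_h\big(b_h^{\pi_k}(\tau)\big)\le144HAd_o\beta.$$
Lemma 4.6 then gives $\|P^{\theta_k,\pi_k}-P^{\theta^*,\pi_k}\|_1\le288\kappa H^2Ad_o\beta$.

**Step 5: Optimism.** Since $\theta^\circ$ survives,
$$\max_\pi J(\theta^*,\pi)\le J(\theta_k,\pi_k)+H\beta\le J(\theta^*,\pi_k)+289\kappa H^3Ad_o\beta.$$
Selecting by recorded averages loses at most $2H\beta$ more, so the output is $\varepsilon$-optimal.

The algorithm uses at most $(k_0+1)H^2An$ episodes. Here $k_0=O(Hd_o\iota)$, and Lemma 4.7 gives $n=O\big(\beta^{-2}HA^2d_o^2(\iota+\log\gamma)\big)$. Substituting $\beta$ proves the bound. $\square$

### C.3 Proof of Theorem 4.3

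**Part 1.** Let $q$ be the largest integer with $12q^\ell\le\gamma^2$. Set $N=3q^\ell$ and $\eta=1152C_0\varepsilon$. Since $\ell\ge5$, for large $\gamma$ we have $N\ge m^4$ and $K\ge N/6\ge64$. Moreover, $2\sqrt N\le\gamma$ and $8q^{2\ell}mN\le N^4\le\gamma^8$. Lemma 3.2 gives the stated parameters.

Suppose a window algorithm learns the class in $n$ episodes. Apply the chain rule to $\mathrm{KL}(P_{\rm ref}\|P_\theta)$ for its retained transcript, including its random choices. Each conditional divergence is averaged under the reference law, which does not depend on $\theta$. We may therefore average over $\theta$ inside that expectation and apply Lemma 4.5. The average divergence is at most $n\eta^2(2\lambda^2+36/K)$.

Lemma 4.4, Pinsker's inequality and Jensen's inequality give
$$\frac34\le\frac{16}K+\sqrt{n\eta^2\Big(\lambda^2+\frac{18}K\Big)}.$$
Since $\lambda^2+18/K\le(m^4+108)/N\le2m^4/N$, we conclude that
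$$n\ge\frac N{8m^4\eta^2}=\frac{3q^{\ell-4}}{128\,\ell^4\eta^2}\ge c_\ell\,\frac{\gamma^{2-8/\ell}}{\varepsilon^2}.$$

**Part 2.** Set $\beta=\varepsilon/(21\kappa\gamma H^2A^2d_o)$ and $k_0=\lceil Hd_o\log_2(2/\beta)\rceil$. Initially, all of $\Theta$ survives. In round $k=1,\dots,k_0$:

1. Choose a surviving $\theta_k$ and a policy $\pi_k$ whose value is within $\beta$ of the supremum over such pairs.
2. For $2\le h<H$, estimate each triple law in $p_h^{\theta^*,\pi_k}$ to $\ell^1$ error $\beta$. Call the estimated collection $\hat p_h$.
3. If $L_h^{\theta_k}(\hat p_h)\le9d_oA^2\beta$ for all $h$, return $\pi_k$. Otherwise, eliminate every $\theta$ with $L_h^\theta(\hat p_h)>A^2\beta$ for some $h$.

For the estimates, apply the test behind (C.1), with tolerance $\beta/9$, to a $\beta/9$-net of $\mathrm{conh}(\phi)$ and keep any survivor. Such a net has at most $(Cd_o/\beta)^{d_o}$ elements. With $O(d_o(\iota+\log\gamma)/\beta^2)$ triples per law, all estimates succeed with probability at least $1-\delta$. There are at most $k_0HA^2$ laws to estimate, which gives the claimed number of episodes.

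On this event, $\theta^*$ always survives. Fix $h$. Let $\mathcal C_k$ consist of the ball of radius $\beta$ in $\mathcal M_{h-1}$ and the laws of $s_{h-1}$ under $\pi_1,\dots,\pi_{k-1}$. Composing $L_h^{\theta_k}$ with the linear map from state laws to triple laws gives a seminorm that is at most $2A^2\beta$ on $\mathcal C_k$.

By Lemma 4.8, unless the algorithm stops earlier, some round $k\le k_0$ satisfies $L_h^{\theta_k}(p_h^{\theta^*,\pi_k})\le8d_oA^2\beta$ for every $h$. The algorithm stops in that round.

Whenever it stops, $L_h^{\theta_k}(p_h^{\theta^*,\pi_k})\le10d_oA^2\beta$ for every $h$. By optimism and Lemma 4.6, the returned policy has suboptimality at most $\beta+20\kappa\gamma H^2A^2d_o\beta\le\varepsilon$. $\square$
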